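# A Short Proof of Convergence for Opinion Dynamics with One Sample per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the variant of the Friedkin–Johnsen model in which every agent sees the opinion of one random neighbor per round and averages all she has seen. The expected distance from equilibrium after $t$ rounds is known to be $O(\sqrt{\log n}\,(\log t)^2/t^{\min(1/2,\rho)})$, where $\rho$ is the smallest self-confidence of the $n$ agents. We prove this by a single induction based on the convexity of the hyperbolic cosine. The proof needs no case distinction and no union bound over rounds, and it leaves no recurrence to solve. It also improves $(\log t)^2$ to $\sqrt{\log t}$, which is optimal at $\rho=1/2$.

**Keywords:** Opinion dynamics · Friedkin–Johnsen model · Stochastic approximation.

## 1 Introduction

### 1.1 The Friedkin–Johnsen Model

Let $G(V,E)$ be a graph whose $n$ nodes are agents, and let $N_i\neq\emptyset$ be the neighborhood of agent $i$. Put $p_{ij}=1/|N_i|$ for $j\in N_i$ and $p_{ij}=0$ otherwise. An instance $I=(G,s,\alpha)$ gives each agent an internal opinion $s_i\in[0,1]$ and a self-confidence $\alpha_i\in[0,1]$. In the model of Friedkin and Johnsen [12], opinions evolve by

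$$x_i(t)=(1-\alpha_i)\sum_j p_{ij}\,x_j(t-1)+\alpha_i s_i .$$

Let $\rho=\min_i\alpha_i$. For $\rho>0$ this update is a contraction of $[0,1]^n$ in the maximum norm, so there is a unique equilibrium $x^*\in[0,1]^n$, satisfying

$$x_i^*=(1-\alpha_i)\sum_j p_{ij}\,x_j^*+\alpha_i s_i. \tag{1}$$

For $\rho=0$, we let $x^*$ be any solution of (1) in $[0,1]^n$.

Bindel, Kleinberg and Oren [4] studied $x^*$ as the Nash equilibrium of a game with quadratic costs, and Ghaderi and Srikant [13] bounded the convergence time of the dynamics. Fotakis, Palyvos-Giannas and Skoulakis [11] gave a randomized protocol with limited communication that converges to $x^*$ in expectation.

Our subject is the *unlabeled* setting of the manuscript [1]. In round $t\ge1$, each agent $i$ meets a uniformly random neighbor $W_i^t$, chosen independently of all other meetings. She learns the neighbor's opinion but not the neighbor's identity, and she follows the rule

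$$x_i(0)=s_i,\qquad x_i(t)=\frac{1-\alpha_i}{t}\sum_{\tau=1}^{t}x_{W_i^\tau}(\tau-1)+\alpha_i s_i. \tag{2}$$

The main theorem of that work [1, Theorem 1] states that, for a universal constant $C$,

$$\mathbf E\big[\|x(t)-x^*\|_\infty\big]\le C\sqrt{\log n}\,\frac{(\log t)^2}{t^{\min(1/2,\rho)}}. \tag{3}$$

Here $n,t\ge2$ is understood, since otherwise the right-hand side vanishes. The manuscript has a placeholder title and placeholder authors. It appears to be an early draft of the paper of Fotakis, Kandiros, Kontonis and Skoulakis [10], whose published text we have not consulted.

### 1.2 Our Results

We give a self-contained proof of the following strengthening of (3). Write $H_t=\sum_{k=1}^t 1/k$.

**Theorem 1.** *For every instance and every $t\ge1$, rule (2) satisfies*

$$\mathbf E\big[\|x(t)-x^*\|_\infty\big]\le\frac{2\sqrt{H_t\ln(2n)}}{(t+1)^{\min(1/2,\rho)}}.$$

For $n,t\ge2$ we have $\ln(2n)\le2\ln n$ and $H_t\le1+\ln t\le 8(\ln t)^4$. Hence Theorem 1 implies (3), with $C=8$ for natural logarithms.

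The idea is to multiply the errors by the rate we want to prove. Each rescaled error is then a weighted average of zero and the rescaled errors of the previous round, plus centered noise of size at most $\sqrt{2/t}$. Averaging preserves any exponential moment bound that all agents share, and the noise costs one explicit factor per round. We take the maximum over agents only at the end.

The proof in [1] first applies Hoeffding's inequality to every agent in every round, with summable failure probabilities. On the resulting event it dominates the error by a recurrence over the whole history. It converts this to a first-order recurrence, unrolls it, estimates the outcome by integrals in the two cases $\rho\le1/2$ and $\rho>1/2$, and finally returns from probabilities to expectations. The one induction of Lemma 2 replaces all of these stages.

Rule (2) is also a stochastic approximation with step size $1/t$, and several general methods handle such iterations in the maximum norm. Wainwright [16] sandwiches the error between auxiliary sequences, Chen et al. [8] smooth the norm with a Moreau envelope, and Chandak [6] subtracts an averaged noise sequence. Their explicit rates are stated for other step sizes.

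The shortest alternative we know is the analysis of temporal difference learning presented in [7], which can be adapted to (2). It unrolls the iteration into products of matrices, estimates these products, treats the initial error separately, and invokes the Azuma–Hoeffding inequality. Our argument is just the usual inductive proof of that last inequality, run directly on the opinions with one more use of convexity.

The ingredients are not new. Lemma 1 is the convexity step of Hoeffding [14] and Azuma [3], and the passage from exponential moments to a maximum is standard [5, Section 2.5]. Exponential moment bounds for stochastic approximation appear in [9], and Peng [15] applies Jensen's inequality coordinatewise to powers in a nonnegative linear iteration. Our contribution is to observe that, after rescaling, the whole theorem reduces to these convexity steps.

Section 2 contains the entire proof of Theorem 1. The last two sections are brief complements. Section 3 shows that the factor $\sqrt{\log t}$ is necessary, and Section 4 corrects a separate bound that [1] states for labeled samples.

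## 2 Constant Memory with Unlabeled Samples

Let $r=\min(1/2,\rho)$, and define the error and the rescaled error by

$$y(t)=x(t)-x^*,\qquad z(t)=(t+1)^r\,y(t).$$

By (2), all opinions stay in $[0,1]$, and for $t\ge1$,

$$t\,x_i(t)=(t-1)\,x_i(t-1)+(1-\alpha_i)\,x_{W_i^t}(t-1)+\alpha_is_i .$$

Eliminating $\alpha_is_i$ by means of (1) gives

$$t\,y_i(t)=(t-1)\,y_i(t-1)+(1-\alpha_i)\sum_jp_{ij}\,y_j(t-1)+\eta_i(t), \tag{4}$$

where

$$\eta_i(t)=(1-\alpha_i)\Big(x_{W_i^t}(t-1)-\sum_jp_{ij}\,x_j(t-1)\Big).$$

The noise $\eta_i(t)$ lies in $[-1,1]$ and has mean zero given the first $t-1$ rounds. The following classical lemma measures the cost of such noise.

**Lemma 1.** *Let $c>0$ and $u\in\mathbb R$. If $\mathbf E[X]=0$ and $|X|\le c$, then $\mathbf E[\cosh(u+X)]\le e^{c^2/2}\cosh u$.*

*Proof.* By convexity,

$$\cosh(u+X)\le\frac{c+X}{2c}\cosh(u+c)+\frac{c-X}{2c}\cosh(u-c).$$

The right-hand side has expectation $\cosh c\,\cosh u$, and $\cosh c\le e^{c^2/2}$ by comparing power series. ∎

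**Lemma 2.** *For every agent $i$, every $t\ge1$ and every $\lambda>0$,*

$$\mathbf E\big[\cosh(\lambda z_i(t))\big]\le e^{\lambda^2H_t}.$$

*Proof.* We use induction on $t$, for all agents at once. The case $t=1$ holds because $|z_i(1)|\le\sqrt2$ and $\cosh(\lambda\sqrt2)\le e^{\lambda^2}$.

Fix $t\ge2$ and $i$. Multiplying (4) by $(t+1)^r/t$ gives $z_i(t)=\sum_jq_j\,z_j(t-1)+\xi$, where

$$q_j=\Big(1+\frac1t\Big)^{r}\,\frac{(t-1)\mathbf 1_{[j=i]}+(1-\alpha_i)p_{ij}}{t},\qquad \xi=\frac{(t+1)^r}{t}\,\eta_i(t).$$

The weights $q_j$ are deterministic and nonnegative. Since $r\le\alpha_i$, their sum is

$$Q=\Big(1+\frac1t\Big)^r\Big(1-\frac{\alpha_i}{t}\Big)\le e^{(r-\alpha_i)/t}\le1 .$$

Since $r\le1/2$, we have $|\xi|\le\sqrt{t+1}/t\le\sqrt{2/t}$. Therefore

$$\begin{aligned}
\mathbf E\big[\cosh(\lambda z_i(t))\big]
&\le e^{\lambda^2/t}\;\mathbf E\Big[\cosh\Big(\lambda\sum_jq_j\,z_j(t-1)\Big)\Big]\\
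&\le e^{\lambda^2/t}\Big(\sum_jq_j\,\mathbf E\big[\cosh(\lambda z_j(t-1))\big]+(1-Q)\cosh0\Big)\\
&\le e^{\lambda^2/t}\,e^{\lambda^2H_{t-1}}=e^{\lambda^2H_t}.
\end{aligned}$$

The first line is Lemma 1 with $X=\lambda\xi$, applied conditionally on the first $t-1$ rounds. The second is the convexity of $\cosh$, with the unused weight $1-Q$ placed at $0$. The third uses the induction hypothesis and $\cosh 0\le e^{\lambda^2H_{t-1}}$. ∎

*Proof of Theorem 1.* By Jensen's inequality, the bound $e^{|u|}\le2\cosh u$ and Lemma 2,

$$e^{\lambda\mathbf E[\|z(t)\|_\infty]}\le\mathbf E\big[e^{\lambda\|z(t)\|_\infty}\big]\le2\sum_i\mathbf E\big[\cosh(\lambda z_i(t))\big]\le2n\,e^{\lambda^2H_t}. \tag{5}$$

Taking logarithms and choosing $\lambda=\sqrt{\ln(2n)/H_t}$ gives $\mathbf E[\|z(t)\|_\infty]\le2\sqrt{H_t\ln(2n)}$. Now divide by $(t+1)^r$. ∎

*Remark.* The only property of the meetings that we used is that $W_i^t=j$ with probability $p_{ij}$ given the earlier rounds. The theorem therefore extends to weighted directed graphs and to arbitrary dependence among the meetings of one round. Moreover, Markov's inequality and (5) show that, for each $t\ge 1$ and $\delta\in(0,1)$, the error is at most $2\sqrt{H_t\ln(2n/\delta)}/(t+1)^r$ with probability at least $1-\delta$.

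## 3 Lower Bound

The remaining logarithmic factor in $t$ cannot be reduced in a bound that covers all instances. The same critical rate is known for interacting urns [2].

**Theorem 2.** *On the triangle with $s=(1,0,0)$ and $\alpha_1=\alpha_2=\alpha_3=1/2$, rule (2) satisfies*

$$\mathbf E\big[\|x(t)-x^*\|_\infty\big]=\Omega\Big(\sqrt{(\log t)/t}\Big).$$

*Proof.* Here $x^*=(3/5,1/5,1/5)$. Let $S_t=\sum_iy_i(t)$. Summing (4) over the agents gives

$$S_t=\Big(1-\frac1{2t}\Big)S_{t-1}+\frac1t\sum_i\eta_i(t).$$

Given the earlier rounds, the three noises are independent and centered. Since $t(1-\frac1{2t})^2\ge t-1$, we obtain

$$t\,\mathbf E[S_t^2]\ge(t-1)\,\mathbf E[S_{t-1}^2]+\frac{\mathbf E[\eta_3(t)^2]}{t}.$$

We have $|\eta_3(t)|=|x_1(t-1)-x_2(t-1)|/4$. As opinions are bounded, Theorem 1 implies $\mathbf E[\eta_3(t)^2]\to1/100$. Summing the last inequality over the rounds now gives $\mathbf E[S_t^2]=\Omega(H_t/t)$.

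Lemma 2 with $\lambda=H_t^{-1/2}$, together with $u^4\le24\cosh u$, gives $\mathbf E[z_i(t)^4]\le24eH_t^2$. Hence $\mathbf E[S_t^4]=O(H_t^2/t^2)$. By Hölder's inequality,

$$3\,\mathbf E\big[\|y(t)\|_\infty\big]\ge\mathbf E\big[|S_t|\big]\ge\frac{\mathbf E[S_t^2]^{3/2}}{\mathbf E[S_t^4]^{1/2}}=\Omega\Big(\sqrt{H_t/t}\Big).\qquad∎$$

## 4 Full Memory with Labeled Samples

The manuscript [1] also considers agents who learn whom they meet. Agent $i$ stores a value $M_{ij}(t)$ for each neighbor $j$, starting from $M_{ij}(0)=0$ and $x_i(0)=s_i$. In round $t$ she overwrites the entry for $j=W_i^t$ with $x_j(t-1)$ and sets

$$x_i(t)=(1-\alpha_i)\sum_{j\in N_i}p_{ij}M_{ij}(t)+\alpha_is_i. \tag{6}$$

Let $d$ be the maximum degree. The bound on the expected error printed in [1, Theorems 2 and 4] simplifies to $2\exp(-\sqrt t/(4d\ln(dt)))$. This does not depend on $\rho$, and it fails as stated. On a single edge with $s=(1,0)$ and $\alpha_1=\alpha_2=\rho$, the error is exactly $(1-\rho)^{t+1}/(2-\rho)$, which tends to $1/2$ as $\rho\to0$ for any fixed $t$, however large.

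Postponing the maximum over agents, as in Section 2, gives a valid bound that decays exponentially in $t$.

**Theorem 3.** *For every instance and every $t\ge0$, rule (6) satisfies $\mathbf E[\|x(t)-x^*\|_\infty]\le n(1-\rho/d)^t$.*

*Proof.* Let $\gamma=1-\rho/d$. We show by induction on $t$ that, for all $i$ and all $j\in N_i$,

$$\mathbf E\big[|M_{ij}(t)-x_j^*|\big]\le\gamma^t\qquad\text{and}\qquad\mathbf E\big[|x_i(t)-x_i^*|\big]\le(1-\rho)\gamma^t.$$

At $t=0$ the first bound is clear, and the second follows from $s_i-x_i^*=(1-\alpha_i)(s_i-\sum_jp_{ij}x_j^*)$.

In round $t\ge1$, the entry $M_{ij}$ is overwritten with probability $p_{ij}\ge1/d$, independently of the past. Thus

$$\mathbf E\big[|M_{ij}(t)-x_j^*|\big]\le(1-p_{ij})\gamma^{t-1}+p_{ij}(1-\rho)\gamma^{t-1}\le\gamma^t.$$

Subtracting (1) from (6) then gives the second bound. Summing that bound over the agents proves the theorem. ∎

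## References

1. *Contribution Title.* Manuscript on the Friedkin–Johnsen model with labeled and unlabeled oracles, authors not named.
2. Aletti, G., Ghiglietti, A.: Interacting generalized Friedman's urn systems. arXiv:1601.01550 (2016)
3. Azuma, K.: Weighted sums of certain dependent random variables. Tôhoku Math. J. 19, 357–367 (1967)
4. Bindel, D., Kleinberg, J., Oren, S.: How bad is forming your own opinion? In: FOCS (2011)
5. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
6. Chandak, S.: Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach. arXiv:2607.17595 (2026)
7. Chen, Y., Chi, Y., Fan, J., Li, G., Wei, Y., Yan, Y.: Statistical foundations of reinforcement learning: a non-asymptotic perspective. arXiv:2610.41903 (2026)
8. Chen, Z., Maguluri, S.T., Shakkottai, S., Shanmugam, K.: Finite-sample analysis of stochastic approximation using smooth convex envelopes. arXiv:2002.00874 (2020)
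9. Chen, Z., Maguluri, S.T., Zubeldia, M.: Concentration of contractive stochastic approximation: additive and multiplicative noise. arXiv:2303.15740 (2023)
10. Fotakis, D., Kandiros, V., Kontonis, V., Skoulakis, S.: Opinion dynamics with limited information. In: WINE (2018). Journal version in Algorithmica (2023)
11. Fotakis, D., Palyvos-Giannas, D., Skoulakis, S.: Opinion dynamics with local interactions. In: IJCAI (2016)
12. Friedkin, N.E., Johnsen, E.C.: Social influence and opinions. J. Math. Sociology 15 (1990)
13. Ghaderi, J., Srikant, R.: Opinion dynamics in social networks with stubborn agents: equilibrium and convergence rate. Automatica 50 (2014)
14. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30 (1963)
15. Peng, Y.: Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880 (2026)
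16. Wainwright, M.J.: Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for $Q$-learning. arXiv:1905.06265 (2019)
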